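# On the Ishikawa Proximal Point Algorithm Over CAT(1) Spaces of Diameter Less Than π

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana and Saipara proved that an Ishikawa-type proximal point algorithm Δ-converges to a minimizer of a convex function that is also a common fixed point of two nonexpansive mappings. They assume that such a point exists and that all distances in the underlying complete CAT(1) space are below π/2. We extend their theorem to spaces of any diameter less than π, with an arbitrary starting point. If some points lie at distance at least π/2 from the solution set, we impose compactness, invariance and continuity conditions near those points, and we require two of the parameters to be small. In the original setting these requirements are void. Examples show that none of them can be omitted and that diameter π cannot be allowed. One ingredient is a dimension-free $O(n^{-1/2})$ residual bound for the constant-step Mann iteration, valid for every diameter less than π. Applications to CAT(κ) spaces with κ > 0 are given.

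**Keywords.** Minimization problem; Common fixed point; Proximal point algorithm; CAT(1) space; Δ-convergence

**MSC.** 47H09; 47H10; 47J25; 53C23

## 1. Introduction

Let $(X,d)$ be a uniquely geodesic metric space, and let $(1-t)x\oplus ty$ be the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. A mapping $T:X\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$. Its fixed point set is denoted by $F(T)$.

A classical way to approximate a fixed point is the iteration of Mann [19],
$$u_{n+1}=(1-t_n)u_n\oplus t_nTu_n. \tag{1.1}$$
Ishikawa [14] introduced its two-step version. In 2012, He, Fang, López and Li [13] proved Δ-convergence of (1.1) in complete CAT(1) spaces for starting points within $\pi/4$ of $F(T)$. In 2013, Kimura, Saejung and Yotkaew [18] allowed every distance less than $\pi/2$.

For minimizing a convex function $g$, the proximal point algorithm goes back to Martinet [20] and Rockafellar [25]. Bačák [2] carried it to CAT(0) spaces. Positive curvature bounds were treated by Ohta and Pálfia [21], Espínola and Nicolae [10], and Kimura and Kohsaka [17]. The last two papers use the resolvent of [16],
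$$R_\lambda x=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1\lambda\tan d(y,x)\sin d(y,x)\Big], \tag{1.2}$$
in *admissible* CAT(1) spaces, that is, spaces in which all distances are less than $\pi/2$.

In 2018, Pakkaranang *et al.* [23] combined (1.1) with (1.2). Further variants appear in [12, 24]. In 2020, Wairojjana and Saipara [26] considered two nonexpansive mappings $T_1,T_2$ and the algorithm
$$\begin{cases} z_n=R_{\lambda_n}x_n,\\ y_n=(1-\beta_n)x_n\oplus\beta_nT_1z_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT_2y_n.\end{cases} \tag{1.3}$$
Put
$$F=F(T_1)\cap F(T_2),\qquad \Omega=F\cap\operatorname{argmin}g .$$
Their main theorem [26, Theorem 3.2] states that $\{x_n\}$ Δ-converges to a point of $\Omega$ if $X$ is an admissible complete CAT(1) space, $\Omega\ne\emptyset$, $\alpha_n,\beta_n\in[a,b]\subset(0,1)$ and $\inf_n\lambda_n>0$.

All convergence theorems that we know for such fixed point schemes in CAT(1) spaces keep the iterates within $\pi/2$ of a solution. Larger balls need not be convex, so the distance to a solution can increase, and the usual Fejér monotonicity argument fails. Geodesics, however, remain unique up to length $\pi$, and the gradient flow of a single convex function is understood beyond $\pi/2$ [22].

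Motivated by this gap, we study (1.3) in complete CAT(1) spaces of any diameter less than $\pi$. For $\Omega\neq\emptyset$, let
$$K_0=\{x\in X: d(x,\Omega)\ge\pi/2\}.$$
Our main result, Theorem 3.6, makes three assumptions:

- $T_2$ is demi-compact on $K_0$;
- $T_1$ preserves $F(T_2)$ near $K_0\cap F(T_2)$, as it does when the mappings commute;
- $g$ is finite and continuous at the points of $K_0\cap F(T_2)$.

It gives Δ-convergence from every starting point under the parameter conditions of [26], provided that $\beta_n$ and $\lambda_n$ stay below a threshold depending on the data. In an admissible space $K_0$ is empty and the threshold is infinite, so [26, Theorem 3.2] is a special case. When the three assumptions hold on all of $X$, Theorem 3.7 also removes the hypothesis $\Omega\ne\emptyset$: with slowly vanishing $\beta_n,\lambda_n$, the iterates approach the minimizers of $g$ over $F$. Example 3.8 shows that each restriction in Theorem 3.6 on the diameter, on the data near $K_0$, and on the size of $\beta_n,\lambda_n$ is needed.

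The proof has three parts. First, we regard (1.1) as a pursuit of $Tu_n$ by $u_n$ and estimate the total curvature of the pursuer's path. This idea comes from the work on pursuit games of Alexander, Bishop and Ghrist [1] and of Bramson, Burdzy and Kendall [5]. It gives a residual bound of the order known in normed spaces [8] and CAT(0) spaces [11]. Second, a comparison on two time scales, in the spirit of Borkar [4], brings the iterates close to $F$. Third, we replace Fejér monotonicity by a Lyapunov function involving both a distant solution and a nearby fixed point. The curvature error at the former is cancelled by the gain at the latter.

## 2. Preliminaries

A metric space is *CAT(1)* if points at distance less than $\pi$ are joined by geodesics, and every geodesic triangle of perimeter less than $2\pi$ is no thicker than its comparison triangle in the unit sphere $S^2$. We use the following facts from [6, Chapters II.1 and II.3]. Geodesics of length less than $\pi$ are unique. The angles of such a triangle are at most the comparison angles. Two unit speed geodesics issuing from a point at angle $\theta$ are at distance $(2\sin\frac\theta2+o(1))s$ at time $s\to0$.

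Throughout Sections 2 and 3, except in Example 3.8(a), we assume the following.

- $X$ is a nonempty complete CAT(1) space with $\operatorname{diam}X\le D$, where $0<D<\pi$.
- $T_1,T_2:X\to X$ are nonexpansive.
- $g:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, and $g_*:=\inf g>-\infty$. The last condition is automatic if $\Omega\ne\emptyset$.

Put $\Lambda=D/\sin D$, so that $\sin s\ge s/\Lambda$ on $[0,D]$. We set $d(x,\emptyset)=\infty$. Since geodesics are unique, the fixed point set of a nonexpansive mapping is closed and convex.

**Definition 2.1.** An *asymptotic center* of $\{x_n\}$ is a minimizer of $v\mapsto\limsup_n d(v,x_n)$. The sequence *Δ-converges* to $v$ if $v$ is the unique asymptotic center of each of its subsequences. A mapping $T$ is *demi-compact on* $K\subset X$ if every sequence $\{u_n\}\subset K$ with $d(u_n,Tu_n)\to0$ has a convergent subsequence.

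**Lemma 2.2** ([9, Proposition 4.1]). *A sequence $\{x_n\}$ in a complete CAT(1) space with $\inf_v\limsup_n d(v,x_n)<\pi/2$ has exactly one asymptotic center.*

The next three lemmas are versions of standard estimates. We prove them because triangles in $X$ may have perimeter greater than $2\pi$ and cosines of distances may be negative.

**Lemma 2.3.** *Let $x,y,q\in X$, $t\in[0,1]$, $\ell=d(x,y)$, $m=(1-t)x\oplus ty$ and $c(\cdot)=\cos d(\cdot,q)$. Then*
$$c(m)\sin\ell\ge c(x)\sin((1-t)\ell)+c(y)\sin(t\ell) \tag{2.1}$$
*and*
$$c(m)\ge(1-t)c(x)+tc(y)+E(t,\ell)\min\{c(x),c(y)\}, \tag{2.2}$$
*where*
$$E(t,\ell)=\frac{2\sin(t\ell/2)\sin((1-t)\ell/2)}{\cos(\ell/2)}\ge\frac2{\pi^2}t(1-t)\ell^2 .$$

*Proof.* We may assume $\ell>0$. If $\ell<2(\pi-D)$, the triangle $xyq$ has perimeter less than $2\pi$. Then (2.1) follows by comparison, since it is an identity in $S^2$.

In general, let $\gamma:[0,\ell]\to X$ be the geodesic from $x$ to $y$. Put $h=c\circ\gamma-\sigma$, where $\sigma''+\sigma=0$ and $h(0)=h(\ell)=0$. Inequality (2.1) says that $h\ge0$. Suppose that $h(s)/\cos(s-\ell/2)$ has a negative minimum $\mu$, first attained at $s_0\in(0,\ell)$. The function $k(s)=h(s)-\mu\cos(s-\ell/2)$ is nonnegative, vanishes at $s_0$, and is positive on $[0,s_0)$. For small $\tau>0$, the case already proved gives the contradiction
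$$0=2k(s_0)\cos\tau\ge k(s_0-\tau)+k(s_0+\tau)>0 .$$

Finally, the numbers $\frac{\sin((1-t)\ell)}{\sin\ell}-(1-t)$ and $\frac{\sin(t\ell)}{\sin\ell}-t$ are nonnegative, and their sum is $E(t,\ell)$. This gives (2.2). The lower bound for $E$ follows from $\sin s\ge2s/\pi$ on $[0,\pi/2]$. □

By (2.1), the restriction $h$ of $\cos d(\cdot,q)$ to a unit speed geodesic satisfies $h''+h\le0$ in the sense of distributions. In particular, $h$ has one-sided derivatives, and $h'_-\ge h'_+$ at interior points.

**Lemma 2.4.** *Let $m=(1-t)x\oplus ty$, $m'=(1-t)x'\oplus ty'$ and $A=\Lambda(1+\Lambda)^2/6$. Then*
$$d(m,m')\le(1+\Lambda t)\,d(x,x')+\Lambda t\,d(y,y'), \tag{2.3}$$
$$d(m,m')\le\Big(1+A\big(d(x,y)+d(x',y')\big)^2\Big)\max\{d(x,x'),d(y,y')\}. \tag{2.4}$$

*Proof.* Put $x_s=(1-s)x\oplus sx'$, $y_s=(1-s)y\oplus sy'$ and $\ell_s=d(x_s,y_s)$. In $S^2$, the differential of $v\mapsto(1-t)u\oplus tv$ has norm $\sin(t\ell)/\sin\ell$, where $\ell=d(u,v)<\pi$. At $\ell=0$ this quotient is read as $t$.

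Move $x_s$ and $y_s$ alternately in small steps. Each resulting triangle has perimeter less than $2\pi$ and can be compared with $S^2$. Letting the mesh tend to zero, we obtain
$$d(m,m')\le\int_0^1\Big[\frac{\sin((1-t)\ell_s)}{\sin\ell_s}\,d(x,x')+\frac{\sin(t\ell_s)}{\sin\ell_s}\,d(y,y')\Big]ds .$$
Now (2.3) follows from $\sin((1-t)\ell)\le\sin\ell+t\ell$ and $\sin(t\ell)\le t\ell$.

Applying (2.3) to the segments $[x,x']$ and $[y,y']$ gives $\ell_s\le(1+\Lambda)(d(x,y)+d(x',y'))$. The integrand is at most $(\ell_s/\sin\ell_s)\max\{d(x,x'),d(y,y')\}$, and $\ell/\sin\ell\le1+\Lambda\ell^2/6$ on $[0,D]$. This proves (2.4). □

Put $\varphi(s)=\tan s\sin s$ for $0\le s<\pi/2$ and $\varphi(s)=\infty$ for $s\ge\pi/2$. We read (1.2) as the minimization of $g+\lambda^{-1}\varphi(d(\cdot,x))$. If $d(x,\operatorname{dom}g)\ge\pi/2$, this function is identically $\infty$, and any point may be taken as $R_\lambda x$. Our results hold for all such choices. For admissible spaces, the next lemma is contained in [10, 16, 17], and we follow the same argument.

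**Lemma 2.5.** *Let $d(x,\operatorname{dom}g)<\pi/2$ and $\lambda>0$. Then $z=R_\lambda x$ exists and is unique, $z\in\operatorname{dom}g$, and $\delta=d(x,z)<\pi/2$. For each $q\in\operatorname{dom}g$ there is $w\in[\frac{\cos^2\delta}{2\Lambda},\frac12]$ such that*
$$\cos\delta\,\cos d(z,q)-\cos d(x,q)\ge\lambda w\,(g(z)-g(q)). \tag{2.5}$$

*Proof.* For $s<\pi/2$ we have $\varphi(s)=\psi(\cos s)$, where $\psi(c)=1/c-c$ is convex and $\psi'\le-1$. Let $G=\lambda g+\varphi(d(\cdot,x))$ be finite at $y$ and $y'$, and let $m$ be their midpoint. By (2.1),
$$G(m)\le\frac{G(y)+G(y')}2-\frac{\cos d(x,y)+\cos d(x,y')}{2}\Big(\frac1{\cos(d(y,y')/2)}-1\Big).$$
Along a minimizing sequence of $G$, $\cos d(x,\cdot)$ stays bounded away from $0$, because $g$ is bounded below. Hence every minimizing sequence is Cauchy, and $G$ has a unique minimizer $z$.

Inequality (2.5) is trivial if $q=z$. Otherwise let $f=d(z,q)$, and let $z_s\in[z,q]$ be at distance $s$ from $z$. By (2.1),
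$$\cos d(x,z_s)\ge\cos\delta+s\,\frac{\cos d(x,q)-\cos f\cos\delta}{\sin f}+o(s).$$
For small $s$, minimality of $z$ and convexity of $g$ give
$$0\le\frac{\lambda s}{f}\,(g(q)-g(z))+\psi(\cos d(x,z_s))-\psi(\cos\delta).$$
Dividing by $s$ and letting $s\downarrow0$ yields (2.5) with $w=\frac{\sin f}{f}\cdot\frac{\cos^2\delta}{1+\cos^2\delta}$. □

## 3. Main Results

Fix $0<a\le b<1$. We begin with the Mann iteration. The following estimate requires neither compactness nor the existence of a fixed point.

**Lemma 3.1.** *Let $T:X\to X$ be nonexpansive, and let $\{u_n\}$ be given by (1.1) with $t_n\in(0,b]$. Then*
$$d(u_n,Tu_n)\le\frac{C_0}{\sqrt{t_1+\dots+t_n}},\qquad C_0=\frac{4\pi\Lambda}{(1+\cos D)\sqrt{1-b}} .$$

*Proof.* Put $r_k=d(u_k,Tu_k)$. Then
$$r_{k+1}\le d(u_{k+1},Tu_k)+d(Tu_k,Tu_{k+1})\le(1-t_k)r_k+t_kr_k=r_k .$$
Fix $n$ and assume $r_n>0$. For $k<n$, let $\theta_k$ be the angle at $u_{k+1}$ between $[u_{k+1},Tu_k]$ and $[u_{k+1},Tu_{k+1}]$, and put $\tau_k=2\sin(\theta_k/2)$.

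First we bound $\tau_k$ from above. Write $t=t_k$, $r=r_k$, $r'=r_{k+1}$ and $\bar r=(1-t)r$. The triangle with vertices $u_{k+1},Tu_k,Tu_{k+1}$ has sides $\bar r$, $r'$ and a third side of length at most $tr$. Its perimeter is at most $2r<2\pi$, and $|r'-\bar r|\le tr$. Angle comparison and the spherical law of cosines give
$$\tfrac12\tau_k^2\sin\bar r\,\sin r'\le\cos(r'-\bar r)-\cos(tr)\le\tfrac12\big(t^2r^2-(r'-\bar r)^2\big)\le tr(r-r').$$
Therefore
$$\tau_k^2\le\frac{2\Lambda^2}{1-b}\,t_k\,\frac{r_k-r_{k+1}}{r_{k+1}}. \tag{3.1}$$

Next we show that the polygonal path $u_1u_2\cdots u_{n+1}$ must turn. Let $\gamma:[0,\pi]\to X$ be a subarc of length $\pi$, parametrized by arc length. Put $c(\cdot)=\cos d(\cdot,\gamma(0))$ and $h=c\circ\gamma$. On each edge, $h''+h\le0$.

At an interior vertex $u_{k+1}$, the incoming edge continues as a geodesic to $Tu_k$. So $h'_-$ is at least the derivative of $c$ in the direction of $Tu_k$, while $h'_+$ is its derivative in the direction of $Tu_{k+1}$. Since $c$ is 1-Lipschitz, $h'_+-h'_-\le\tau_k$. Integrating the measure $h''+h$ against $\sin s$ over $(0,\pi)$ gives $h(0)+h(\pi)$. Hence
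$$1+\cos D\le h(0)+h(\pi)\le\sum\tau_k, \tag{3.2}$$
where the sum runs over the interior vertices of $\gamma$.

Now let $\sigma=2^jr_n$ with $j\ge0$, and let $I=\{k\le n:\sigma\le r_k<2\sigma\}$. This is a set of consecutive integers. Suppose that it is nonempty, and put $S=\sum_{k\in I}t_k$. The edges $[u_k,u_{k+1}]$ with $k\in I$ form an arc of length $L\ge\sigma S$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{k,\,k+1\in I}\tau_k\le\Lambda\sqrt{2S/(1-b)} .$$
If $L\ge\pi$, the arc contains at least $L/(2\pi)$ non-overlapping subarcs of length $\pi$. Then (3.2) gives
$$(1+\cos D)\frac{\sigma S}{2\pi}\le\Lambda\sqrt{2S/(1-b)},\qquad\text{that is,}\qquad S\le\frac{C_0^2}{2\sigma^2}.$$
If $L<\pi$, then $S<\pi/\sigma\le\pi^2/\sigma^2$, and the same bound holds. Summing over $j$ gives $t_1+\dots+t_n\le\frac23C_0^2/r_n^2$. □

From now on, $\{x_n\}$ is generated by (1.3) with
$$\alpha_n\in[a,b],\qquad\beta_n\in(0,b],\qquad\lambda_n>0. \tag{3.3}$$
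We write $\ell_n=d(x_n,T_2y_n)$, $\ell_n'=d(x_n,T_1z_n)$, $\delta_n=d(x_n,z_n)$ and
$$E_n=E(\alpha_n,\ell_n)+\alpha_nE(\beta_n,\ell'_n)+\alpha_n\beta_n(1-\cos\delta_n)\ge0 .$$
It will be important that $E_n$ does not depend on the point $q$ in the next lemma.

**Lemma 3.2.** *Let $q\in F\cap\operatorname{dom}g$ and $d(x_n,\operatorname{dom}g)<\pi/2$. Let $\mu_n(q)$ be the least value of $\cos d(\cdot,q)$ on $\{x_n,y_n,z_n\}$. Then*
$$\cos d(x_{n+1},q)\ge\cos d(x_n,q)+\mu_n(q)E_n+\alpha_n\beta_n\lambda_nw_n(q)\,(g(z_n)-g(q)) \tag{3.4}$$
*for some $w_n(q)\in[\frac{\cos^2\delta_n}{2\Lambda},\frac12]$.*

*Proof.* Put $c=\cos d(\cdot,q)$ and $\mu=\mu_n(q)$. Since $c(T_iu)\ge c(u)$ for all $u$, (2.2) and (2.5) give
$$\begin{aligned} c(x_{n+1})&\ge(1-\alpha_n)c(x_n)+\alpha_nc(y_n)+\mu E(\alpha_n,\ell_n),\\ c(y_n)&\ge(1-\beta_n)c(x_n)+\beta_nc(z_n)+\mu E(\beta_n,\ell_n'),\\ c(z_n)&\ge c(x_n)+\mu(1-\cos\delta_n)+\lambda_nw_n(q)(g(z_n)-g(q)). \end{aligned}$$
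Substituting each line into the preceding one proves (3.4). □

Once an iterate is within $\pi/2$ of $\Omega$, the Fejér method of [17, 18, 26] applies.

**Lemma 3.3.** *Suppose that $d(x_m,\Omega)<\pi/2$ for some $m$.*

1. *If $\inf_n\beta_n>0$ and $\inf_n\lambda_n>0$, then $\{x_n\}$ Δ-converges to a point of $\Omega$.*
2. *If $T_2$ is demi-compact on $X$ and $\sum_n\beta_n\min\{\lambda_n,1\}=\infty$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Let $p\in\Omega$, put $c=\cos d(\cdot,p)$, and suppose $c(x_n)>0$. By (2.5), $c(z_n)\cos\delta_n\ge c(x_n)$. Hence $c(z_n)\ge c(x_n)$ and $\cos\delta_n\ge c(x_n)$. By (2.2), also $c(y_n)\ge c(x_n)$. Thus $\mu_n(p)=c(x_n)$, and (3.4) shows that
$$p\in\Omega,\ d(x_n,p)<\pi/2\quad\Longrightarrow\quad d(x_{n+1},p)\le d(x_n,p). \tag{3.5}$$
Fix $p\in\Omega$ with $d(x_m,p)<\pi/2$. For $n\ge m$, both $\mu_n(p)$ and $w_n(p)$ are bounded below by positive constants. Summing (3.4) gives
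$$\sum_{n\ge m}\Big[\ell_n^2+\beta_n\big((\ell_n')^2+\delta_n^2\big)+\beta_n\lambda_n(g(z_n)-g_*)\Big]<\infty. \tag{3.6}$$
The triangle inequality also gives
$$d(x_n,T_1x_n)\le\ell_n'+\delta_n,\qquad d(x_n,T_2x_n)\le\ell_n+\ell_n'. \tag{3.7}$$

(1) Here $d(x_n,T_ix_n)\to0$, $\delta_n\to0$ and $g(z_n)\to g_*$. Take any subsequence $\{x_{n_j}\}$, and put $\rho(u)=\limsup_jd(u,x_{n_j})$. By Lemma 2.2, $\rho$ has a unique minimizer $v$, and $\rho(v)<\pi/2$. Since $\rho(T_iv)\le\rho(v)$, we have $v\in F$.

Moreover $d(v,\operatorname{dom}g)<\pi/2$, because $z_{n_j}\in\operatorname{dom}g$ for large $j$. Put $\bar v=R_1v$. By (2.5),
$$\cos d(v,\bar v)\cos d(\bar v,z_{n_j})\ge\cos d(v,z_{n_j})-\tfrac12(g(z_{n_j})-g_*).$$
Taking lower limits gives $\cos d(v,\bar v)\cos\rho(\bar v)\ge\cos\rho(v)>0$. Hence $\rho(\bar v)\le\rho(v)$, so $\bar v=v$. Now (2.5) with $x=z=v$ and $q=p$ gives $g(v)=g_*$. Thus $v\in\Omega$, and $\lim_nd(x_n,v)$ exists by (3.5).

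If $v'$ is the asymptotic center of another subsequence, then
$$\lim_nd(x_n,v)\le\lim_nd(x_n,v')\le\lim_nd(x_n,v).$$
So $v'$ also minimizes $\rho$, and $v'=v$.

(2) By (3.6), there is a subsequence along which $\ell_n$, $\ell_n'$, $\delta_n$ and $g(z_n)-g_*$ all tend to $0$. By (3.7) and demi-compactness, a further subsequence of $\{x_n\}$ converges to some $v\in F$. Lower semi-continuity gives $g(v)=g_*$. By (3.5), the whole sequence converges to $v$. □

It remains to show that the iterates cannot stay far from $\Omega$. We say that *condition (H) holds on* a closed set $K\subset X$ if:

- **(H1)** $T_2$ is demi-compact on $K$;
- **(H2)** there is an open set $U\supset K\cap F(T_2)$ such that $T_1(U\cap F(T_2))\subset F(T_2)$;
- **(H3)** $g$, as a function on $X$, is finite and continuous at each point of $K\cap F(T_2)$.

Condition (H) holds trivially on the empty set. Also, (H1) holds if $K$ is compact, and (H2) holds if $T_1T_2=T_2T_1$.

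For $0<\varepsilon\le1$, an *$\varepsilon$-orbit in $K$* is a sequence generated by (1.3) and (3.3) such that $x_n\in K$ and $\beta_n,\lambda_n\le\varepsilon$ for all $n$, and $\sum_n\beta_n=\infty$.

**Lemma 3.4.** *Let (H) hold on $K$. Then $Y=K\cap F$ is compact. For every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-orbit in $K$ satisfies*
$$d(x_n,Y)\le\eta\quad\text{and}\quad\delta_n\le\eta\qquad\text{for all large }n.$$
*In particular, if $Y=\emptyset$, there is no $\varepsilon$-orbit in $K$ for small $\varepsilon$.*

*Proof.* Call a quantity *negligible* if, for each $\eta>0$, there is $\varepsilon>0$ such that the quantity is eventually at most $\eta$ along every $\varepsilon$-orbit in $K$.

Put $Z=K\cap F(T_2)$. By (H1), $Z$ and $Y$ are compact. Arguing by contradiction, (H1) also gives, for each $\eta>0$, an $\eta'>0$ such that for $x\in K$,
$$d(x,T_2x)\le\eta'\ \Rightarrow\ d(x,Z)\le\eta,\qquad \max_{i=1,2}d(x,T_ix)\le\eta'\ \Rightarrow\ d(x,Y)\le\eta. \tag{3.8}$$

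*Step 1: $d(x_n,T_2x_n)$ and $d(x_n,Z)$ are negligible.* Fix $m$ and $N$. Put $u_m=x_m$, $u_{k+1}=(1-\alpha_k)u_k\oplus\alpha_kT_2u_k$ and $e_k=d(x_k,u_k)$. Since $d(x_k,y_k)\le\pi\varepsilon$, (2.3) gives
$$e_{k+1}\le(1+2\Lambda)e_k+\Lambda\pi\varepsilon .$$
Thus $e_{m+N}\le C_N\varepsilon$, where $C_N$ depends only on $N$ and $D$. By Lemma 3.1,
$$d(x_{m+N},T_2x_{m+N})\le C_0/\sqrt{aN}+2C_N\varepsilon\qquad\text{for all }m .$$
Choose first $N$ large and then $\varepsilon$ small, and use (3.8). This proves Step 1. If $Z=\emptyset$, it also proves the lemma, so we assume $Z\ne\emptyset$.

*Step 2: $\delta_n$ is negligible.* Suppose $d(x_n,Z)<\pi/2$. Comparing $z_n$ in (1.2) with a point of $Z$ nearest to $x_n$ gives
$$\varphi(\delta_n)\le\varphi(d(x_n,Z))+\varepsilon\big(\max_Zg-g_*\big).$$
The maximum is finite by (H3), so the claim follows from Step 1.

*Step 3: $d(x_n,T_1x_n)$ is negligible.* Fix $S\ge1$ and $\eta\in(0,\frac12]$. Choose $\varepsilon\le\frac18$ so that every $\varepsilon$-orbit eventually has $d(x_k,Z)\le\eta$ and $\delta_k\le\eta$. For each large $n$, we can choose $m<n$ such that these two bounds hold for all $k\ge m$ and
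$$S\le\sum_{k=m}^{n-1}\beta_k\le S+1 .$$

Let $k\ge m$, and let $q\in Z$ be nearest to $x_k$. Then $d(T_2y_k,q)\le d(x_k,q)+\pi\beta_k<\pi/3$. By (2.2),
$$\cos d(x_{k+1},Z)\ge\cos d(x_k,Z)-\pi\beta_k+\frac{a(1-b)}{\pi^2}\,\ell_k^2 .$$
Summation gives $\sum_{k=m}^{n-1}\ell_k^2\le\pi^2(1+\pi(S+1))/(a(1-b))$. Consequently the numbers
$$L_k=\big(1+A(\ell_k+\pi\beta_k)^2\big)(1+2\Lambda\beta_k)$$
satisfy $\prod_{k=m}^{n-1}L_k\le B_S$, where $B_S$ depends only on $S,D,a,b$.

By (H2) and compactness of $Z$, there is $\rho_0>0$ such that $T_1u\in F(T_2)$ whenever $u\in F(T_2)$ and $d(u,Z)<\rho_0$. Since $B_S$ is independent of $\eta$, we may assume that $2B_S\eta<\rho_0$.

We now define a new comparison sequence. Let $u_m\in Z$ be nearest to $x_m$, and put
$$v_k=(1-\beta_k)u_k\oplus\beta_kT_1u_k,\qquad u_{k+1}=(1-\alpha_k)u_k\oplus\alpha_kv_k,\qquad e_k=d(x_k,u_k).$$
Thus $\{u_k\}$ is the Mann iteration of $T_1$ with steps $\alpha_k\beta_k$. We claim that for $m\le k\le n$,
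$$u_k\in F(T_2)\qquad\text{and}\qquad e_k+\eta\le2\eta\prod_{j=m}^{k-1}L_j. \tag{3.9}$$
This holds for $k=m$. Suppose that it holds for some $k<n$. Then $d(u_k,Z)\le e_k+\eta<\rho_0$, so $T_1u_k\in F(T_2)$. By convexity, $v_k,u_{k+1}\in F(T_2)$. By (2.3),
$$d(T_2y_k,v_k)\le d(y_k,v_k)\le(1+\Lambda\beta_k)e_k+\Lambda\beta_k(e_k+\eta).$$
Since $d(u_k,v_k)\le\pi\beta_k$, applying (2.4) to $[x_k,T_2y_k]$ and $[u_k,v_k]$ gives
$$e_{k+1}\le\big(1+A(\ell_k+\pi\beta_k)^2\big)\big((1+2\Lambda\beta_k)e_k+\Lambda\beta_k\eta\big).$$
Hence $e_{k+1}+\eta\le L_k(e_k+\eta)$, which proves (3.9).

By (3.9) and Lemma 3.1,
$$d(x_n,T_1x_n)\le d(u_n,T_1u_n)+2e_n\le C_0/\sqrt{aS}+4B_S\eta .$$
Choosing first $S$ large and then $\eta$ small proves Step 3.

By Steps 1 and 3 and (3.8), $d(x_n,Y)$ is negligible. Together with Step 2, this proves the lemma. □

The next lemma replaces Fejér monotonicity.

**Lemma 3.5.** *Let $P,Y\subset F\cap\operatorname{dom}g$ be nonempty compact sets. Suppose that $g$ has a constant value $g_P$ on $P$ and is continuous at each point of $Y$. Put*
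$$V(x)=\cos d(x,P)+2\cos d(x,Y).$$
*For every $\gamma>0$ there is $\eta>0$ with the following property. If $d(x_n,Y)$, $\delta_n$ and $\beta_n$ are at most $\eta$, and a point $q\in Y$ nearest to $x_n$ satisfies $g(q)\ge g_P+\gamma$, then*
$$V(x_{n+1})\ge V(x_n)+\frac{a\gamma}{32\Lambda}\,\beta_n\lambda_n. \tag{3.10}$$

*Proof.* By compactness, choose $\eta\le\frac15$ such that $|g(z)-g(q)|\le\gamma/(32\Lambda)$ whenever $q\in Y$ and $d(z,q)\le2\eta$. Let $p\in P$ be nearest to $x_n$.

The points $x_n,y_n,z_n$ lie within $(1+\pi)\eta<\pi/3$ of $q$. Hence $\mu_n(q)\ge\frac12$, and therefore
$$\mu_n(p)+2\mu_n(q)\ge0 .$$
Also $w_n(p)\ge1/(8\Lambda)$, $2w_n(q)\le1$ and $g(z_n)-g(p)\ge\gamma/2$. Add (3.4) for $p$ to twice (3.4) for $q$. The coefficient of $E_n$ is nonnegative, so
$$V(x_{n+1})\ge\cos d(x_{n+1},p)+2\cos d(x_{n+1},q)\ge V(x_n)+\alpha_n\beta_n\lambda_n\Big(\frac\gamma{16\Lambda}-\frac\gamma{32\Lambda}\Big).$$
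This gives (3.10). □

We can now prove the main theorem.

**Theorem 3.6.** *Let $X$ be a complete CAT(1) space with $\operatorname{diam}X<\pi$. Let $T_1,T_2:X\to X$ be nonexpansive, and let $g:X\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Suppose that $\Omega\ne\emptyset$ and that (H) holds on*
$$K_0=\{x\in X:d(x,\Omega)\ge\pi/2\}.$$
*Then there is $\varepsilon\in(0,\infty]$, depending only on $X,T_1,T_2,g,a,b$ and equal to $\infty$ if $K_0=\emptyset$, with the following property. Let $x_1\in X$ be arbitrary, and let $\{x_n\}$ be generated by (1.3) and (3.3) with $\beta_n,\lambda_n<\varepsilon$ for all large $n$.*

1. *If $\inf_n\beta_n>0$ and $\inf_n\lambda_n>0$, then $\{x_n\}$ Δ-converges to a point of $\Omega$.*
2. *If $T_2$ is demi-compact on $X$ and $\sum_n\beta_n\min\{\lambda_n,1\}=\infty$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* By Lemma 3.3, it suffices to show that some $x_m$ lies outside $K_0$. This is trivial if $K_0=\emptyset$. Otherwise put $Y=K_0\cap F$. In both cases (1) and (2), we have $\sum\beta_n=\sum\beta_n\lambda_n=\infty$. So if $\varepsilon\le1$ and the sequence never leaves $K_0$, one of its tails is an $\varepsilon$-orbit in $K_0$.

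If $Y=\emptyset$, Lemma 3.4 excludes this for small $\varepsilon$.

If $Y\ne\emptyset$, then $Y$ is a compact subset of $F$ that is disjoint from $\Omega$, and $g$ is finite and continuous at its points. Hence $\gamma:=\min_Yg-g_*>0$. Fix $p\in\Omega$, and take $\eta$ from Lemma 3.5 with $P=\{p\}$. For this $\eta$, take $\varepsilon\le\min\{\eta,1\}$ from Lemma 3.4. If the sequence never left $K_0$, then (3.10) would hold for all large $n$. This is impossible, since $|V|\le3$ and $\sum\beta_n\lambda_n=\infty$. □

With vanishing parameters, the threshold $\varepsilon$ need not be known. If (H) holds on all of $X$, the problem need not be solvable either. For hierarchical minimization with a slowly vanishing term in linear spaces, compare Cabot [7].

**Theorem 3.7.** *Under the standing assumptions of Section 2, let (H) hold on $X$. Let $x_1\in X$, and let $\{x_n\}$ be generated by (1.3) and (3.3) with*
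$$\beta_n\to0,\qquad\lambda_n\to0,\qquad\sum_n\beta_n\lambda_n=\infty .$$
*Then $M=\operatorname{argmin}_Fg$ is nonempty and compact, and $d(x_n,M)\to0$. If $\Omega\ne\emptyset$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* For every $\varepsilon\in(0,1]$, some tail of $\{x_n\}$ is an $\varepsilon$-orbit in $X$. By Lemma 3.4, $F$ is nonempty and compact, $d(x_n,F)\to0$ and $\delta_n\to0$. By (H3), $M$ is nonempty and compact. Moreover,
$$d(x_n,x_{n+1})\le\ell_n\le2d(x_n,F)+\pi\beta_n\to0 .$$

Put $V=\cos d(\cdot,M)+2\cos d(\cdot,F)$, and fix $\sigma\in(0,1)$. If $n$ is large and $V(x_n)<3-\sigma$, then $\cos d(x_n,M)<1-\sigma/2$, so $d(x_n,M)>\sqrt\sigma$. A point $q\in F$ nearest to $x_n$ then satisfies $d(q,M)\ge\sqrt\sigma/2$. By compactness, $g(q)\ge\min_Fg+\gamma$ for some $\gamma>0$ independent of $n$. By Lemma 3.5 with $P=M$ and $Y=F$, (3.10) holds for all large $n$ with $V(x_n)<3-\sigma$.

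Since $\sum\beta_n\lambda_n=\infty$, it follows that $V(x_n)\ge3-\sigma$ infinitely often. For large $n$, the value $V(x_n)$ changes by at most $\sigma$ in one step, and it increases while it is below $3-\sigma$. Hence $V(x_n)\ge3-2\sigma$ eventually. Thus $V(x_n)\to3$, and $d(x_n,M)\to0$.

The last assertion follows from Theorem 3.6(2), because (H) on $X$ implies (H) on $K_0$. □

Finally, we show that the restrictions in Theorem 3.6 cannot be omitted.

**Example 3.8.** In each of the following cases $\Omega$ is a single point, only the named hypothesis is dropped, and $\{x_n\}$ does not Δ-converge to that point.

(a) *The bound $\operatorname{diam}X<\pi$.* Let $X$ be a closed hemisphere of $S^2$. Let $T_1=T_2$ be the rotation by $\pi/4$ about its pole $p$, and let $g=0$. Then $\Omega=\{p\}$, $K_0$ is the equator, and (H) holds on it. An orbit starting on the equator stays there, so it has a subsequence converging to a point other than $p$.

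(b) *Condition (H1).* Let $X$ be the set of unit vectors of $\ell^2$ with nonnegative coordinates, with the angular metric (compare [3, Example 3.1]). Its diameter is $\pi/2$. Let $g=0$, and let $T_1=T_2$ send $(\xi_0,\xi_1,\xi_2,\dots)$ to $(\xi_0,0,\xi_1,\xi_2,\dots)$. Then $\Omega=\{p\}$ with $p=(1,0,\dots)$. The set $K_0=\{\xi_0=0\}$ contains no fixed point, so (H2) and (H3) hold. An orbit starting in $K_0$ stays there. Thus $d(x_n,p)=\pi/2\ge d(x_n,y)$ for all $y\in X$, and $p$ is not its unique asymptotic center.

For the other cases, let $X\subset S^2$ be the solid spherical triangle with vertices
$$p=(0,0,1),\qquad u=\tfrac1{\sqrt3}(1,1,-1),\qquad v=\tfrac1{\sqrt2}(1,0,-1).$$
For $e=(2,0,1)/\sqrt5$ we have $\langle\xi,e\rangle\ge1/\sqrt{15}>1/4$ on $X$. Hence $X$ is a compact CAT(1) space of diameter less than $\pi$. Also $\pi/2<d(p,u)<d(p,v)$, $d(u,v)<\pi/2$, and $v$ is the unique point of $[p,v]$ nearest to $u$. If $\xi,\zeta\in X$ have negative third coordinates, then $\sin(t\ell)\ge t\sin\ell$ gives
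$$\big((1-t)\xi\oplus t\zeta\big)_3\le(1-t)\xi_3+t\zeta_3. \tag{3.11}$$

For $0<k\le1$, let $Q_kx$ be the point of $[p,u]$ at distance $\min\{k\,d(p,x),d(p,u)\}$ from $p$. Let $Q'x$ be the point of $[p,v]$ at distance $\min\{d(p,x),d(p,v)\}$ from $p$. These mappings are nonexpansive. Let $\iota$ equal $0$ on $[p,v]$ and $\infty$ elsewhere. In each case below $\Omega=\{p\}$, but $x_1=u$ gives $x_n=u$ for all $n$.

(c) *Condition (H2).* Take $T_1=Q'$, $T_2=Q_1$ and $g=0$. By (3.11), $d(p,y_n)\ge d(p,u)$. So $T_2y_n=u$ for all parameters.

(d) *Condition (H3).* Take $T_1=T_2=Q_1$ and $g=\iota$. Then $z_n=v$ and $T_1z_n=u$ for all parameters.

(e) *The bound on $\beta_n$.* Given $\beta\in(0,b]$, put $y=(1-\beta)u\oplus\beta v$ and $k=d(p,u)/d(p,y)$. By (3.11), $k<1$. Let $T_1$ be the identity, $T_2=Q_k$ and $g=\iota$. Since $F(T_2)=\{p\}$, (H) holds on $K_0$. For $\beta_n\equiv\beta$ and any $\lambda_n$, we get $y_n=y$ and $T_2y_n=u$. As $\beta$ is arbitrary, the threshold $\varepsilon$ cannot be independent of the data.

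(f) *The bound on $\lambda_n$.* Take $T_1=T_2=Q_1$. Following a construction of Kendall [15], put
$$h=\langle\xi,e\rangle-\tfrac18,\qquad f=\xi_2/h,\qquad g=f^{65}.$$
Along a unit speed geodesic, $\xi_2''=-\xi_2$ and $h''=-h-\frac18$. Hence
$$g''=65f^{63}\Big(64(f')^2-\frac{2h'}{h}ff'+\frac{f^2}{8h}\Big)\ge0,$$
because $f\ge0$ and $(h')^2\le1\le8h$. So $g$ is continuous and convex, $\operatorname{argmin}g=[p,v]$, and (H) holds on $X$. Comparison with $v$ in (1.2) gives $d(u,R_\lambda u)\le d(u,v)$ and $g(R_\lambda u)\le\varphi(d(u,v))/\lambda$. Thus $R_\lambda u\to v$ as $\lambda\to\infty$, and $T_1R_\lambda u=u$ for all large $\lambda$. For such a constant $\lambda_n\equiv\lambda$, the orbit is stationary whatever $\beta_n$ is.

For the data in (f) and small constant $\beta_n,\lambda_n$, Theorem 3.6 gives $x_n\to p$ from the same starting point $u$, although $d(u,\Omega)>\pi/2$.

## 4. Some Applications

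We transfer the results to CAT(κ) spaces under the following assumptions.

- **(A₁)** $\kappa>0$, and $X$ is a nonempty complete CAT(κ) space with $\operatorname{diam}X<D_\kappa=\pi/\sqrt\kappa$.
- **(A₂)** $T_1,T_2:X\to X$ are nonexpansive, and $g:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous.
- **(A₃)** $\{x_n\}$ is generated from an arbitrary $x_1\in X$ by (1.3) and (3.3), with $R_\lambda$ replaced by
$$\widehat R_\lambda x=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1\lambda\varphi\big(\sqrt\kappa\,d(y,x)\big)\Big].$$

The space $(X,\sqrt\kappa\,d)$ is a complete CAT(1) space of diameter less than $\pi$, so Section 3 applies to it. Theorem 3.6(1) gives the first corollary.

**Corollary 4.1.** *Assume (A₁)–(A₃). Suppose that $\Omega\ne\emptyset$ and that (H) holds on $\{x:d(x,\Omega)\ge D_\kappa/2\}$. Then there is $\varepsilon\in(0,\infty]$, independent of $x_1$ and infinite if this set is empty, such that $\{x_n\}$ Δ-converges to a point of $\Omega$ whenever $\inf_n\beta_n>0$, $\inf_n\lambda_n>0$, and $\beta_n,\lambda_n<\varepsilon$ for all large $n$.*

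For commuting mappings on a compact space, one choice of parameters works for all continuous convex functions.

**Corollary 4.2.** *Assume (A₁)–(A₃). Let $X$ be compact, let $T_1T_2=T_2T_1$, and let $g$ be real-valued and continuous. Take*
$$\alpha_n=\tfrac12,\qquad\beta_n=\lambda_n=(n+3)^{-1/2}.$$
*Then $F\ne\emptyset$, and every cluster point of $\{x_n\}$ minimizes $g$ over $F$. If $\Omega\ne\emptyset$, or if $g$ has only one minimizer over $F$, then $\{x_n\}$ converges.*

*Proof.* Condition (H) holds on $X$, $g$ is bounded, and $\sum\beta_n\lambda_n=\infty$. Apply Theorem 3.7. □

**Corollary 4.3.** *Assume (A₁). Let $T:X\to X$ be nonexpansive, and let $\{u_n\}$ be given by (1.1) with $u_1\in X$ and $0<t_n\le b<1$. Then*
$$d(u_n,Tu_n)\le C\,(t_1+\dots+t_n)^{-1/2},$$
*where $C$ depends only on $\kappa$, $\operatorname{diam}X$ and $b$. If $T$ is demi-compact on $X$ and $\sum t_n=\infty$, then $\{u_n\}$ converges strongly to a fixed point of $T$.*

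*Proof.* The estimate is Lemma 3.1. Under the additional assumptions, a subsequence converges to a fixed point $q$. By (2.2), $d(u_n,q)$ is nonincreasing once it is less than $D_\kappa/2$. Hence $u_n\to q$. □

## 5. Conclusion

We extended the Δ-convergence theorem of [26] from admissible CAT(1) spaces to complete CAT(1) spaces of diameter less than $\pi$. The extension requires condition (H) on the set of points at distance at least $\pi/2$ from the solutions, and small $\beta_n,\lambda_n$ when that set is nonempty. The diameter bound is sharp, and none of the added hypotheses can simply be deleted. The threshold $\varepsilon$ comes from a compactness argument and is not explicit. We do not know whether (H1) can be omitted in finite-dimensional spaces that are not locally compact.
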